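\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\st}{st}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Extremal classes need labels from VC dimension four on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moran and Warmuth proved that every extremal class of VC dimension $d$ has a labeled sample compression scheme of size $d$, and asked whether the labels can be dropped. This is known to be possible for maximum classes, and it was recently shown to be possible whenever $d\le 3$. We settle the question in all remaining dimensions. For every $d\ge 4$ we construct an extremal class of VC dimension $d$ that has no unlabeled compression scheme of size $d$, even if the reconstructed hypotheses may lie outside the class. The unlabeled form of the Moran--Warmuth theorem therefore holds exactly for $d\le3$. In particular, not every extremal class has a non clashing representation map onto its shattered sets.
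\end{abstract}

\section{Introduction}

A sample compression scheme keeps a few examples of a sample and recovers from them a hypothesis that agrees with the whole sample~\cite{LW}. A kept example consists of a point and its label. In a number of natural schemes the labels turn out to be superfluous, because the choice of points already determines the hypothesis. Such schemes are called \emph{unlabeled}.

For which classes do $d$ unlabeled points suffice, where $d$ is the VC dimension? Extremal classes (also called ample or lopsided) are the obvious candidates. On every subdomain, an extremal class has exactly as many samples as shattered sets, and each shattered set has at most $d$ points. So on each subdomain there are enough names for the samples. The difficulty is that the reconstruction does not know the subdomain. We show that this difficulty cannot always be overcome.

\subsection*{Previous work}

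Floyd and Warmuth~\cite{FW} asked whether every class of VC dimension $d$ has a compression scheme of size $O(d)$. Moran and Yehudayoff~\cite{MY} obtained size $2^{O(d)}$, and a recent preprint of Cai et al.~\cite{Cai} obtains $O(d^2\log^2 d)$. Labeled schemes of size exactly $d$ were given for maximum classes in~\cite{FW}, for extremal classes by Moran and Warmuth~\cite{MW}, and for complexes of oriented matroids by Chepoi, Knauer and Philibert~\cite{CKP}.

Kuzmin and Warmuth~\cite{KW} introduced representation maps as a way of building unlabeled schemes of size $d$ for maximum classes. Moran and Warmuth~\cite{MW} carried the notion over to extremal classes and asked whether these always have unlabeled schemes of size $d$. They showed that this would follow if every extremal class had a corner. Chalopin, Chepoi, Moran and Warmuth~\cite{CCMW} derived a class without corners from a construction of Hall. However, they also proved that all maximum classes, including that one, have representation maps, and the question stayed open.

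Further positive cases are due to Rubinstein and Rubinstein~\cite{RR} and, for oriented matroids, to Marc~\cite{Marc}. The work closest to ours is by Guan~\cite{Guan}. He proved that every finite extremal class of VC dimension at most $3$ has a representation map, and hence an unlabeled scheme whose size is its VC dimension. His Question~5.2 asks whether for $d\ge4$ there is always a representation map, or at least an unlabeled scheme of size $d$. In the negative direction, P\'alv\"olgyi and Tardos~\cite{PT} found a class of VC dimension $2$ with no unlabeled scheme of size $2$. Their class is not extremal.

\subsection*{Our results}

The size $d$ in the Moran--Warmuth theorem cannot be lowered, since a maximum class on a large domain has more concepts than there are labeled samples of size less than $d$. The strengthening proposed in~\cite{MW} is to remove the labels. Our main result is a lower bound that determines how far this strengthening goes.

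\begin{theorem}\label{thm:main}
For every $d\ge4$ there is a finite extremal class of VC dimension $d$ that has no unlabeled compression scheme of size $d$.
\end{theorem}

No restriction is placed on the scheme. It may be improper, and it may compress to sets that are not shattered. Since a representation map yields an unlabeled scheme of size $d$~\cite{MW}, both parts of Guan's question have a negative answer. Combined with his theorem, this gives the exact range.

\begin{corollary}
All finite extremal classes of VC dimension $d$ have unlabeled compression schemes of size $d$ if and only if $d\le 3$. The same holds for the existence of non clashing bijections between the concepts and the shattered sets.
\end{corollary}

The proof starts from a small extremal class built on the Petersen graph, for which every scheme must mislabel a certain point in one of two ways. We then glue many copies of this class, in two rounds, so that each way is available to only a few copies. The idea of turning a conditional obstruction into an unconditional one by gluing copies and applying the pigeonhole principle is taken from the non-partitionable Cohen--Macaulay complex of Duval, Goeckner, Klivans and Martin~\cite{DGKM}. Gluing in successive rounds is in the spirit of the partite method of Ne\v{s}et\v{r}il and R\"odl~\cite{NR}. Most of our work goes into keeping the glued class extremal and of VC dimension $4$.

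\subsection*{Organization}

Section~\ref{sec:extremal} recalls extremal classes and gives three ways of gluing them. Section~\ref{sec:unlabeled} derives local constraints on unlabeled schemes and presents the Petersen class. Section~\ref{sec:construction} carries out the two rounds and proves Theorem~\ref{thm:main}. One group theoretic claim is proved in the appendix.

\section{Extremal Classes}\label{sec:extremal}

\subsection{Preliminaries}

\paragraph{Concepts, restrictions and products.}
All domains are finite. We identify a concept with the set of points it labels $1$, so a concept class is a family of subsets of its domain. The \emph{trace} of a concept $c$ on $S$ is $c\cap S$, and $C|S=\{c\cap S:c\in C\}$. A class is also regarded as a class over any larger domain, with the new points labeled $0$. For classes over disjoint domains, $F\times G=\{f\cup g: f\in F,\ g\in G\}$.

\paragraph{Cubes and shattering.}
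A \emph{cube} with dimension set $S$ is a class $2^S\times\{t\}$. The set $S$ is \emph{shattered} by $C$ if $C|S=2^S$, and \emph{strongly shattered} if $C$ contains a cube with dimension set $S$. These two families of sets are denoted $s(C)$ and $\st(C)$, and $\VCdim(C)$ is the largest size of a shattered set.

\subsection{Definition and examples}

A class is \emph{extremal} if $s(C)=\st(C)$. We use the Sandwich Theorem together with its equality case.

\begin{theorem}[\cite{BR,BCDK}]\label{thm:sandwich}
Every class satisfies $|\st(C)|\le|C|\le|s(C)|$. If either inequality is tight, then $C$ is extremal.
\end{theorem}

It is immediate from the definition that complementing the label of a point in all concepts preserves extremality. So does taking products, and the VC dimensions of the factors add up.

\begin{example}\label{ex:words}{\bf (Classes of words)}
View concepts over an ordered domain of $n$ points as binary words. We need the following classes.
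\begin{center}
\begin{tabular}{llcc}
class & members & avoided subsequence & $r$\\\hline
a \emph{chain} & the initial segments, $1^*0^*$ & $01$ & $1$\\
$\Int$ & the intervals, $0^*1^*0^*$ & $101$ & $2$\\
$J$ & the words $1^*0^*1^*0^*$ & $0101$ & $3$\\
$K$ & the words with no $1$ after their third $0$ & $0001$ & $3$\\
$\Ball_r$ & the words with at most $r$ ones & $1^{r+1}$ & $r$
\end{tabular}
\end{center}
Each has VC dimension at most $r$ and has $\sum_{i\le r}\binom ni$ members. So each is extremal by Theorem~\ref{thm:sandwich}. In particular, a cube with one concept removed is extremal.
\end{example}

\begin{example}\label{ex:sub}{\bf (Subdivisions)}
Let $C$ be extremal over $\{1,\dots,n\}$, and let $\sigma_1,\dots,\sigma_n$ be chains on disjoint non-empty sets $Y_1,\dots,Y_n$. Write each cube of $C$ as a word in $\{0,1,*\}^n$. Turn it into a product by replacing its $i$th letter $0$, $1$ or $*$ by $\{\emptyset\}$, $\{Y_i\}$ or $\sigma_i$, respectively. Let $C[\sigma_1,\dots,\sigma_n]$ be the union of these products.

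This class is extremal, of VC dimension at most $\VCdim(C)$. Indeed, a shattered set $S$ has at most one point in each $Y_i$. Let $I$ be the set of indices it uses. Every pattern realized on $S$ is realized by $C$ on $I$, so $C$ shatters $I$ and contains a cube with dimension set $I$. The corresponding product contains a cube with dimension set $S$.
\end{example}

\subsection{Gluing extremal classes}

The next three lemmas are elementary, and related amalgamations appear in~\cite{CKPample}. Each proof shows that a set shattered by a certain union is shattered by one of its extremal parts. So in each case the union is extremal, \emph{and its VC dimension is the largest VC dimension of a part}.

\begin{lemma}[Overlay]\label{lem:overlay}
Let $C_i$ be extremal classes over domains $X_i$. Assume that $c\cap X_j\in C_j$ for all $i,j$ and all $c\in C_i$. Then $C=\bigcup_iC_i$ is extremal, and $C|X_j=C_j$ for all $j$.
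\end{lemma}
\begin{proof}
The second statement restates the assumption. A set shattered by $C$ is contained in a concept, hence in some $X_j$. It is then shattered by $C|X_j=C_j$.
\end{proof}

\begin{lemma}[Extension]\label{lem:extension}
Let $E$ be extremal, $U\subseteq\dom(E)$ and $F=E|U$. Let $F'\supseteq F$ be extremal over $U$, and let $G\neq\emptyset$ be extremal over $\dom(E)\setminus U$ with $F\times G\subseteq E$. Then $E\cup(F'\times G)$ is extremal.

In particular, if $F\subseteq F'$ and $G\subseteq G'$ are extremal, then so is $(F\times G')\cup(F'\times G)$.
\end{lemma}
\begin{proof}
Let $S$ be shattered by the union. If $F$ shatters $S\cap U$, then $F'\times G$ and $F\times G$ have the same traces on $S$, so $E$ shatters $S$. Otherwise some pattern on $S\cap U$ does not occur in $E$. All its extensions to $S$ then occur in $F'\times G$, so $G$ shatters $S\setminus U$. The restriction of the union to $U$ is $F'$, so $F'$ shatters $S\cap U$. Hence $F'\times G$ shatters $S$.
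\end{proof}

For the third lemma, fix a concept $p$ and disjoint sets $Y_1,\dots,Y_r$. A concept is \emph{active} on $Y_i$ if it differs from $p$ somewhere on $Y_i$. \emph{Resetting} it on $Y_i$ replaces its labels there by those of $p$.

\begin{lemma}[Bridge]\label{lem:bridge}
Let $E$ and $B$ be extremal. Assume that no concept of $E$ is active on two of the sets $Y_i$, that $B$ is closed under resetting, and that every concept of $B$ active on at most one $Y_i$ belongs to $E$. Then $E\cup B$ is extremal.
\end{lemma}
\begin{proof}
Let $S$ be shattered by $E\cup B$. If $S$ meets at most one $Y_i$, then resetting on the other sets maps $B$ into $E$ and preserves traces on $S$. So $E$ shatters $S$.

Otherwise, take any pattern on $S$. On each non-empty $S\cap Y_i$ where it agrees with $p$, flip one label. A concept realizing the new pattern is active on two sets, so it lies in $B$. Resetting it on the sets where we flipped gives a concept of $B$ with the original pattern. So $B$ shatters $S$.
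\end{proof}

\section{Unlabeled compression schemes and forbidden labels}\label{sec:unlabeled}

An \emph{unlabeled compression scheme} of size $d$ for $C$ is given by a reconstruction map $\rho$, which assigns a hypothesis $\rho(S)\subseteq\dom(C)$ to every $S\subseteq\dom(C)$ with $|S|\le d$. It is required that for every $Y\subseteq\dom(C)$ and every sample $c\in C|Y$ there is an $S\subseteq Y$ with $|S|\le d$ and $\rho(S)\cap Y=c$.

\paragraph{Forbidden labels.}
Borrowing a term from the theory of maximum classes~\cite{FW}, we call $(D,w)$ a \emph{forbidden label} of $C$ if $w\subseteq D$ and $C|D=2^D\setminus\{w\}$. We say that a map $\rho$ \emph{respects} $(D,w)$ if
\begin{itemize}
\item[(R1)] for all $S\subsetneq D$, the sets $\rho(S)$ and $w$ differ somewhere on $D\setminus S$, and
\item[(R2)] for all $S\subsetneq S'\subsetneq D$, the sets $\rho(S)$ and $\rho(S')$ differ somewhere on $S'\setminus S$.
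\end{itemize}
When $|D|=d+1$, a scheme of size $d$ has no subset of $D$ to spare. The next lemma exploits this. It is a form of the outmap criterion of Szab\'o and Welzl~\cite{SW}; see also~\cite{CCMW}.

\begin{lemma}\label{lem:respect}
The reconstruction map of an unlabeled scheme of size $d$ for $C$ respects every forbidden label $(D,w)$ of $C$ with $|D|=d+1$.
\end{lemma}
\begin{proof}
Put $f(S)=\rho(S)$ for $S\subsetneq D$ and $f(D)=w$. For every $Y\subseteq D$, the map $Z\mapsto f(Z)\cap Y$ from $2^Y$ to $2^Y$ is onto, and hence bijective.

Fix $S\subsetneq S'\subseteq D$, and call $Z$ \emph{matching} if $f(Z)$ agrees with $f(S')$ on $S'\setminus S$. By bijectivity, for each $A\subseteq S$ exactly $2^{|A|}$ subsets of $A\cup(S'\setminus S)$ are matching. By inclusion--exclusion, the number of matching $Z$ with $S\subseteq Z\subseteq S'$ is
\[
\sum_{A\subseteq S}(-1)^{|S\setminus A|}2^{|A|}=1 .
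\]
Since $S'$ is matching, $S$ is not. This is (R1) if $S'=D$ and (R2) otherwise.
\end{proof}

\begin{lemma}\label{lem:square}
Let $\rho$ respect $(D,w)$, and let $x,x'\notin R$ be distinct points with $R\cup\{x,x'\}\subsetneq D$. Then $\rho(R\cup\{x\})$ agrees with $\rho(R)$ at $x'$, or $\rho(R\cup\{x'\})$ agrees with $\rho(R)$ at $x$.
\end{lemma}
\begin{proof}
By (R2), $\rho(R\cup\{x,x'\})$ differs from $\rho(R\cup\{x\})$ at $x'$, from $\rho(R\cup\{x'\})$ at $x$, and from $\rho(R)$ at one of $x,x'$.
\end{proof}

\paragraph{Nested pairs.}
To treat all $d\ge4$ at once, we build our classes in two versions, indexed by $\eps\in\{0,1\}$. A \emph{nested pair} consists of extremal classes $C^0\subseteq C^1$ with $\VCdim(C^\eps)\le4+\eps$. A \emph{critical label} of the pair is a forbidden label $(D,w)$ of $C^0$ such that $|D|=5$ and $C^1$ shatters $D$. Our goal is a nested pair whose critical labels cannot all be respected by one map. For $d=4$ only the version $\eps=0$ is needed.

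\paragraph{Sites and runs.}
A \emph{site} $a$ owns two points, $\bar a=\{k_a,y_a\}$. The \emph{state} of $a$ in a concept is the trace on $\bar a$. We write the states $\emptyset,\{k_a\},\{y_a\},\bar a$ as $0,k,y,1$. Let $Q_a=\{0,k,y,1\}$, let $L_a$ be the chain $\{0,k,1\}$, and put $Q^0_a=L_a$ and $Q_a^1=Q_a$.

Take three ordered sites $b_1,b_2,b_3$. A \emph{run} is a triple of states $(s_1,s_2,s_3)$ such that $s_2=1$ whenever $s_1$ and $s_3$ are both nonzero. If a run has at least two nonzero entries, the first and the last of them are its \emph{ends}. Other runs have no ends. Define
\begin{align*}
\Lambda&=\{\text{runs with no end equal to }k\},\\
\Lambda^+&=\{\text{runs that do not have first end }y\text{ and last end }k\},\\
M&=\{\text{runs with no entry equal to }y\}.
\end{align*}
Then $\Lambda\cup M\subseteq\Lambda^+$. Also $M=\Int[L_{b_1},L_{b_2},L_{b_3}]$, so $M$ is extremal of VC dimension $2$.

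\begin{lemma}\label{lem:runs}
The classes $\Lambda$ and $\Lambda^+$ are extremal, of VC dimensions $2$ and $3$. For distinct $b,b'\in\{b_1,b_2,b_3\}$, the set $\bar b\cup\{k_{b'}\}$ is shattered by $\Lambda^+$, and the only pattern on it that $\Lambda$ misses is $\{k_b,k_{b'}\}$.
\end{lemma}
\begin{proof}
There are $10$ runs without ends, so $|\Lambda|=10+3\cdot4=22$ and $|\Lambda^+|=10+3\cdot 8=34$. For $i<j$, fix the remaining site to $1$ if it lies between $b_i$ and $b_j$, and to $0$ otherwise. With this choice, $\Lambda$ contains all $(s_i,s_j)\in\{0,y,1\}^2$, and $\Lambda^+$ contains all $(s_i,s_j)\ne(y,k)$. Moreover, $\Lambda$ contains each square $Q_{b_i}$.

Thus $\Lambda$ strongly shatters all $22$ sets of size at most $2$. Likewise, $\Lambda^+$ strongly shatters all $34$ sets that are proper subsets of some $\bar b_i\cup\bar b_j$. By Theorem~\ref{thm:sandwich}, both classes are extremal and shatter no other sets.

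Finally, in a run with two or more nonzero entries, an entry $k$ must be an end. So $\Lambda$ misses $\{k_b,k_{b'}\}$. The other seven patterns occur among the concepts listed above.
\end{proof}

\paragraph{The Petersen class.}
Let the sites be the vertices of the Petersen graph, which is cubic and has $10$ vertices, $15$ edges and girth $5$. For each site $a$, order its three neighbors and let $\Lambda_a,\Lambda_a^+$ be the above classes on them. Define
\[
V_a^\eps=(Q_a\times\Lambda_a)\cup(Q_a^\eps\times\Lambda_a^+),\qquad
\Gamma^\eps=\bigcup_aV_a^\eps .
\]

\begin{lemma}\label{lem:gamma}
$(\Gamma^0,\Gamma^1)$ is a nested pair. For every site $a$ and distinct neighbors $b,b'$ of $a$, it has the critical label
\begin{equation}\label{eq:crit1}
\big(\bar a\cup\bar b\cup\{k_{b'}\},\ \{y_a,k_b,k_{b'}\}\big).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:extension}, $V_a^\eps$ is extremal of VC dimension $4+\eps$. As the girth is $5$, its domain meets the domain of any other $V^\eps_{a'}$ inside $\bar a\cup\bar b$ for some neighbor $b$ of $a$. Since $Q_a\times Q_b\subseteq V_a^\eps$, Lemma~\ref{lem:overlay} applies. It also shows that \eqref{eq:crit1} may be checked in $V_a^\eps$, where it follows from Lemma~\ref{lem:runs}.
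\end{proof}

The following lemma is the source of the contradiction.

\begin{lemma}\label{lem:petersen}
Let $\rho$ respect the labels \eqref{eq:crit1}, and assume that $k_b\in\rho(\bar a)$ whenever $a$ and $b$ are adjacent. Then there is an edge $ab$ such that $\rho(\{k_a,k_b\})$ contains $y_a$ or $y_b$.
\end{lemma}
\begin{proof}
Say that $a$ \emph{captures} its neighbor $b$ if $y_b\in\rho(\bar a\cup\{k_b\})$. Let $b,b'$ be two neighbors of $a$. Apply Lemma~\ref{lem:square} to $R=\bar a$ and the points $k_b,k_{b'}$. After possibly exchanging $b$ and $b'$, we get $k_{b'}\in\rho(\bar a\cup\{k_b\})$. Now (R1) for \eqref{eq:crit1} with $S=\bar a\cup\{k_b\}$ shows that $a$ captures $b$.

So each site captures at least two of its three neighbors. This makes at least $20$ captures on $15$ edges, and hence the two ends of some edge $ab$ capture each other. With $R=\{k_a,k_b\}$, this means that $y_b\in\rho(R\cup\{y_a\})$ and $y_a\in\rho(R\cup\{y_b\})$. By Lemma~\ref{lem:square}, $\rho(R)$ contains $y_b$ or $y_a$.
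\end{proof}

\section{An extremal class that needs labels}\label{sec:construction}

The first round of gluing guarantees that some copy of the Petersen class satisfies the assumption of Lemma~\ref{lem:petersen}. The second round rules out its conclusion.

\subsection{The first round}

\begin{proposition}\label{prop:first}
There are a finite triangle-free graph $\G$ without isolated vertices, whose vertices are sites, and a nested pair $(P^0,P^1)$, whose domain includes the points of these sites, such that:
\begin{itemize}
\item[(a)] If $\rho$ respects all critical labels of the pair, then $\rho(\{k_a,k_b\})$ contains $y_a$ or $y_b$ for some edge $ab$ of $\G$.
\item[(b)] For each edge $e=ab$ there is a chain $\psi_e$, on a set that contains $y_a,y_b$ and avoids $k_a,k_b$, such that $2^{\{k_a,k_b\}}\times\psi_e\subseteq P^0$.
\end{itemize}
\end{proposition}

The proof takes the rest of this subsection. Steps 1 and 2 build a frame in which no site is ever in state $y$. Steps 3 to 5 attach the Petersen classes and create further critical labels. Whenever we apply Lemma~\ref{lem:extension} repeatedly, its class $E$ is the class built so far.

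\paragraph{The domain.}
Finite bipartite graphs with any two prescribed degrees (at least $2$) and arbitrarily large girth exist~\cite{FLSUW}. Take one of girth greater than $12$ in which the vertices of one side (\emph{sites}) have degree $21$ and those of the other side (\emph{blocks}) have degree $10$. We call it the incidence graph, and we view a block $\tau$ as a set of ten sites. Place a Petersen graph on each block, and let $\G$ be the union of these graphs. Let $\bar\tau=\bigcup_{a\in\tau}\bar a$, and let $\Gamma_\tau^\eps$ be the Petersen class over $\bar\tau$.

For $a\in\tau$, let $N_{\tau a}$ consist of the six points of the three neighbors of $a$ in $\tau$, and let $M_{\tau a}$ be the class $M$ over $N_{\tau a}$. Let $Z_{\tau a}$ be a set of two new points. Put
\begin{gather*}
N_a=\bigcup_{\tau\ni a}N_{\tau a},\qquad Z_a=\bigcup_{\tau\ni a}Z_{\tau a},\qquad
X_a=\bar a\cup N_a\cup Z_a,\qquad X_\tau=\bigcup_{a\in\tau}X_a,\\
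U_{\tau a}=(N_a\cup Z_a)\setminus(N_{\tau a}\cup Z_{\tau a}),\qquad U_\tau=\bigcup_{a\in\tau}U_{\tau a}.
\end{gather*}
The incidence graph has no cycle of length at most $8$. Hence two blocks share at most one site, a common neighbor of two sites of $\tau$ lies in $\tau$, and $\G$ has girth $5$. It follows that $X_\tau$ is the disjoint union of $\bar\tau$ and the sets $U_{\tau a}$ and $Z_{\tau a}$ for $a\in\tau$. We also have:
\begin{itemize}
\item[(G1)] If $a\ne a'$, then $X_a\cap X_{a'}\subseteq\bar a\cup\bar b$ for some neighbor $b$ of $a$. If $a,a'\in\tau$, we can take $b\in\tau$.
\item[(G2)] If $\tau\ne\tau'$, then $X_\tau\cap X_{\tau'}\subseteq X_a$ for some $a\in\tau$. If the blocks share a site, we can take $a$ to be that site.
\item[(G3)] If $b\notin\tau$, then $X_\tau\cap X_b\subseteq X_a$ for some $a\in\tau$.
\end{itemize}
Property (G1) follows from the preceding remarks. For (G2), suppose $\bar v\subseteq X_\tau\cap X_{\tau'}$. Then $v$ is equal or adjacent to some $a_1\in\tau$ and to some $b_1\in\tau'$. This gives a walk of length at most $6$ from $\tau$ to $\tau'$ in the incidence graph whose only sites are $a_1,v,b_1$. There is only one path of length at most $6$ between these blocks, so the walk visits the first site $a$ of that path. Thus $\bar v\subseteq X_a$. Also, $Z_b$ meets $X_\tau\cap X_{\tau'}$ only if $b\in\tau\cap\tau'$, and then $b=a$. The same argument with walks from $\tau$ to $b$ gives (G3).

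\paragraph{Step 1: the frame at a site.}
Let $b_1,b_2,b_3$ be the ordered neighbors of $a$ in $\tau$. Let $\sigma_{\tau a}$ be the chain on $N_{\tau a}$ with the order $k_{b_1},y_{b_1},k_{b_2},y_{b_2},k_{b_3},y_{b_3}$. Note that $\sigma_{\tau a}\subseteq M_{\tau a}$. Fix an order of the blocks through $a$ and an order of $Z_a$, and let $K_a$ be the class $K$ over $Z_a$.

Let $\gamma_{\tau a}$ be the following chain on $U_{\tau a}$. It first lists the sets $N_{\tau'a}$ with $\tau'\ne\tau$ in block order, each in the order of $\sigma_{\tau'a}$. It then lists $Z_a\setminus Z_{\tau a}$ in order. Define
\[
\Theta_a=J[\sigma_{\tau a}:\tau\ni a]\ \cup\ (\{N_a\}\times K_a)\ \cup\ \bigcup_{\tau\ni a}(M_{\tau a}\times\gamma_{\tau a}),
\qquad E_a=L_a\times\Theta_a .
\]
We show that $\Theta_a$ is extremal of VC dimension at most $3$. Let $\gamma'_{\tau a}$ consist of the members of $\gamma_{\tau a}$ contained in $N_a\setminus N_{\tau a}$, and $\gamma''_{\tau a}$ of those containing it. We use Lemma~\ref{lem:extension} in three ways.
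\begin{itemize}
\item Start from $J[\sigma_{\tau a}:\tau\ni a]$ and add the classes $M_{\tau a}\times\gamma'_{\tau a}$ one at a time, with $U=N_{\tau a}$ and $F=\sigma_{\tau a}$. The class $F\times\gamma'_{\tau a}$ is present, because inserting one letter into a word $1^*0^*$ gives a word of $J$. Call the result $\Theta'$.
\item Start from $\{N_a\}\times K_a$ and add the classes $M_{\tau a}\times\gamma''_{\tau a}$ one at a time, with $U=N_{\tau a}$ and $F=\{N_{\tau a}\}$. The class $F\times\gamma''_{\tau a}$ is present, because an initial segment with at most two points deleted belongs to $K$. Call the result $\Theta''$.
\item The restriction $\Theta''|N_a=\bigcup_\tau M_{\tau a}\times\{N_a\setminus N_{\tau a}\}$ is contained in both $\Theta'$ and $\Theta''$. So the lemma applies with $E=\Theta''$, $U=N_a$, $F'=\Theta'$ and $G=\{\emptyset\}$. It gives $\Theta''\cup\Theta'=\Theta_a$.
\end{itemize}
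Hence $E_a$ is extremal of VC dimension at most $4$. Note that $\Theta_a|N_{\tau a}=M_{\tau a}$, and that $L_a\times L_b\subseteq E_a$ for every neighbor $b$ of $a$.

\paragraph{Step 2: the whole frame.}
Order the sites of $\tau$ and let $\Sigma_\tau=\Int[\gamma_{\tau a}:a\in\tau]$, a class over $U_\tau$. For $a\in\tau$, choose a chain $\pi_{\tau a}\subseteq\Sigma_\tau$ on $U_\tau$ that begins with $\gamma_{\tau a}$. (Append the other chains $\gamma_{\tau b}$ so that the sites used always form an interval.) With $b$ ranging over the neighbors of $a$ in $\tau$, put
\[
A_{\tau a}=L_a\times M_{\tau a},\qquad
A^-_{\tau a}=M_{\tau a}\cup\Big(L_a\times\bigcup_bL_b\Big),\qquad
A_\tau=\bigcup_{a\in\tau}A_{\tau a},\qquad A^-_\tau=\bigcup_{a\in\tau}A^-_{\tau a},
\]
and define
\[
E_\tau=(A_\tau^-\times\Sigma_\tau)\ \cup\ \bigcup_{a\in\tau}(A_{\tau a}\times\pi_{\tau a})\ \cup\ \bigcup_{a\in\tau}E_a,
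\qquad \mathcal E=\bigcup_\tau E_\tau .
\]
No concept in these classes has a site in state $y$. So by (G1), for distinct $a,a'\in\tau$,
\begin{equation}\label{eq:small}
\text{the trace on $X_a$ of a concept of $E_{a'}$ lies in some $L_a\times L_b\subseteq A^-_{\tau a}$.}
\end{equation}
This covers the concepts of $A^-_{\tau a'}\subseteq A_{\tau a'}\subseteq E_{a'}$ as well.

The class $\bigcup_bL_b$ is extremal of VC dimension $1$ by Lemma~\ref{lem:overlay}. So $A^-_{\tau a}$ is extremal of VC dimension $2$ by Lemma~\ref{lem:extension}, and the same holds for $A_\tau^-$ by \eqref{eq:small} and Lemma~\ref{lem:overlay}. Starting from $A^-_\tau\times\Sigma_\tau$, apply Lemma~\ref{lem:extension} for each $a\in\tau$ with
\[
U=\bar a\cup N_{\tau a},\quad F=A^-_{\tau a},\quad F'=A_{\tau a},\quad G=\pi_{\tau a},
\]
and afterwards for each $a\in\tau$ with
\[
U=X_a,\quad F=A_{\tau a}\times\gamma_{\tau a},\quad F'=E_a,\quad G=\{\emptyset\}.
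\]
By \eqref{eq:small} and $\Sigma_\tau|U_{\tau a}=\gamma_{\tau a}$, the additions made for other sites do not enlarge these restrictions $F$. Thus $E_\tau$ is extremal of VC dimension at most $4$, and $E_\tau|X_a=E_a$ for $a\in\tau$.

Every $c\in E_{\tau'}$ satisfies $c\cap X_a\in E_a$ for every site $a$. For $a\in\tau'$ we have just shown this. For $a\notin\tau'$, the trace lies in some $L_a\times L_b$ by (G3) and (G1). Now if $\tau\ne\tau'$, then (G2) gives $c\cap X_\tau=c\cap X_a\in E_\tau$ for some $a\in\tau$. By Lemma~\ref{lem:overlay}, $\mathcal E$ is extremal of VC dimension at most $4$, and $\mathcal E|X_\tau=E_\tau$. In particular,
\begin{equation}\label{eq:frame}
\mathcal E|\bar\tau=A_\tau\qquad\text{and}\qquad A_\tau\times\{U_\tau\}\subseteq \mathcal E .
\end{equation}

\paragraph{Step 3: allowing the state $y$.}
Let $K_a^0\subseteq K_a$ consist of the subsets of $Z_a$ that miss at most two points, and let $K_a^1=K_a$. Put
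\[
p_{\tau a}=N_{\tau a}\cup U_{\tau a},\qquad
\lambda_{\tau a}=\{N_{\tau a}\cup u:\ u\in\pi_{\tau a},\ u\supseteq U_{\tau a}\},\qquad
\Omega_a=(\{N_a\}\times K_a^\eps)\cup\bigcup_{\tau\ni a}\lambda_{\tau a}.
\]
The class $\lambda_{\tau a}$ is a path from $p_{\tau a}\in\{N_a\}\times K_a^0$ to $N_{\tau a}\cup U_\tau$. By (G2), the points $U_\tau\setminus U_{\tau a}$ that it adds occur in no other part of $\Omega_a$. Attaching a path along new points preserves extremality. (Apply Lemma~\ref{lem:extension} with $E$ the path, $U$ the old points, $F'$ the old class and $G=\{\emptyset\}$.) So $\Omega_a$ is extremal of VC dimension at most $2+\eps$.

We have $L_a\times\Omega_a\subseteq\mathcal E$. Hence Lemma~\ref{lem:extension}, with $U=\bar a$ and $F=L_a$, lets us add the classes $Q_a\times\Omega_a$ to $\mathcal E$ one at a time. Each addition puts only its own site in state $y$, so the other restrictions $F$ do not change. Call the result $\mathcal E'$.

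\paragraph{Step 4: inserting the Petersen classes.}
We add the classes $\Gamma^\eps_\tau\times\{U_\tau\}$ one at a time, using Lemma~\ref{lem:extension} with $U=\bar\tau$, $G=\{U_\tau\}$ and
\[
F=A_\tau\cup\bigcup_{a\in\tau}(Q_a\times\{N_{\tau a}\}).
\]
We have $F\subseteq\Gamma^0_\tau$, because $M\subseteq\Lambda^+$ and $(1,1,1)\in\Lambda$. Also $F\times\{U_\tau\}\subseteq\mathcal E'$, by \eqref{eq:frame} and Step~3. It remains to check that every trace on $\bar\tau$ of the class built so far lies in $F$. For $\mathcal E$ this is \eqref{eq:frame}. The other cases are as follows.
\begin{itemize}
\item If $a\notin\tau$, then $Q_a\times\Omega_a$ has the same traces as $L_a\times\Omega_a\subseteq\mathcal E$. If $a\in\tau$, then every member of $\Omega_a$ has trace $N_{\tau a}$ by (G2).
\item If $\tau'$ is disjoint from $\tau$, then every concept of $\Gamma^\eps_{\tau'}\times\{U_{\tau'}\}$ has the same trace as $U_{\tau'}\in\mathcal E$. If $\tau'\cap\tau=\{a\}$, then $U_{\tau'}\cap\bar\tau=N_{\tau a}$ by (G2), so the traces lie in $Q_a\times\{N_{\tau a}\}$.
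\end{itemize}
The result $\mathcal E''$ is extremal of VC dimension at most $4+\eps$, and the same checks show that $\mathcal E''|\bar\tau=\Gamma_\tau^\eps$.

\paragraph{Step 5: bridges.}
Prolong $\lambda_{\tau a}$ by deleting the points of $N_{\tau a}$ in the order of $\sigma_{\tau a}$:
\[
T_{\tau a}=\lambda_{\tau a}\cup\{(N_{\tau a}\setminus u)\cup U_\tau:\ u\in\sigma_{\tau a}\}.
\]
Each point changes its label at most once along this path. So $T_{\tau a}$ is a chain up to complemented and constant points, and it is extremal of VC dimension $1$. The states it passes through on $N_{\tau a}$ are $111,y11,011,0y1,001,00y,000$, which all lie in $\Lambda$. Therefore $Q_a\times T_{\tau a}\subseteq\mathcal E''$.

Let $\Delta^1_{\tau a}=2^{\bar a\cup Z_{\tau a}}$, and obtain $\Delta^0_{\tau a}$ by removing the concept $\{y_a\}\cup Z_{\tau a}$. Define
\[
B_{\tau a}=\Delta^\eps_{\tau a}\times T_{\tau a},\qquad P^\eps=\mathcal E''\cup\bigcup_\tau\bigcup_{a\in\tau}B_{\tau a}.
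\]
Each $B_{\tau a}$ is extremal of VC dimension $4+\eps$. We claim that
\begin{equation}\label{eq:active}
\text{a concept of $P^\eps$ that meets $Z_{\tau a}$ contains $N_{\tau a}$ and avoids $U_\tau\setminus U_{\tau a}$,}
\end{equation}
provided that it belongs to $\mathcal E''$ or to a bridge other than $B_{\tau a}$. To see this, sort the concepts into two kinds.
\begin{itemize}
\item The \emph{site concepts} of $a$ are those of $E_a$ and $Q_a\times\{N_a\}\times K_a^\eps$. They are contained in $X_a$, and those that meet $Z_{\tau a}$ contain $N_{\tau a}$.
\item The \emph{block concepts} of $\tau$ are those of $A_\tau^-\times\Sigma_\tau$ and $\Gamma_\tau^\eps\times\{U_\tau\}$, and those of $A_{\tau b}\times\pi_{\tau b}$, $Q_b\times\lambda_{\tau b}$ and $B_{\tau b}$ for $b\in\tau$. They are contained in $X_\tau$. For each $a\in\tau$, their traces on $U_{\tau a}$ lie in $\gamma_{\tau a}$, and among these classes only $B_{\tau a}$ uses $Z_{\tau a}$.
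\end{itemize}
So the concept in question is a site concept of $a$, or a block concept of a block $\tau'\ne\tau$ through $a$. In the first case \eqref{eq:active} is clear. In the second case the concept contains $N_{\tau a}$, because $\gamma_{\tau'a}$ lists $N_{\tau a}$ before $Z_{\tau a}$. It avoids $U_\tau\setminus U_{\tau a}$ by (G2).

Now add the classes $B_{\tau a}$ one at a time, using Lemma~\ref{lem:bridge} with
\[
p=p_{\tau a},\qquad Y_1=Z_{\tau a},\qquad Y_2=N_{\tau a}\cup(U_\tau\setminus U_{\tau a}).
\]
By \eqref{eq:active}, no earlier concept is active on both sets. The class $B_{\tau a}$ is closed under resetting. Its concepts that are inactive on $Y_1$ lie in $Q_a\times T_{\tau a}$, and those inactive on $Y_2$ lie in $Q_a\times\{N_a\}\times K^0_a$. Both classes are contained in $\mathcal E''$.

Thus $P^\eps$ is extremal of VC dimension at most $4+\eps$. Every part of $P^0$ is contained in the corresponding part of $P^1$, so $(P^0,P^1)$ is a nested pair.

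\paragraph{The critical labels.}
A concept of a bridge has the same trace on $\bar\tau$ as its reset on $Y_1$, which lies in $\mathcal E''$. So $P^\eps|\bar\tau=\Gamma^\eps_\tau$, and the labels \eqref{eq:crit1} are critical in every block. There are two further families:
\begin{align}
&\big(\bar a\cup Z_{\tau a}\cup\{k_b\},\ \{y_a\}\cup Z_{\tau a}\big)&&\text{for $b$ a neighbor of $a$ in $\tau$,}\label{eq:crit2}\\
&\big(\bar a\cup Z,\ \{y_a\}\big)&&\text{for $Z\subseteq Z_a$ with $|Z|=3$.}\label{eq:crit3}
\end{align}

Consider \eqref{eq:crit2}. The point $k_b$ takes both labels on $T_{\tau a}$, so for $\eps=1$ the bridge $B_{\tau a}$ shatters the five points. For $\eps=0$ it realizes all patterns except the two that extend $\{y_a\}\cup Z_{\tau a}$. The one containing $k_b$ occurs in $Q_a\times\{N_a\}\times K_a^0$, and the other is excluded by \eqref{eq:active}.

Consider \eqref{eq:crit3}. For $\eps=1$ the five points are shattered by $Q_a\times\{N_a\}\times K_a$. For $\eps=0$, all patterns except $\{y_a\}$ occur in $L_a\times\{N_a\}\times K_a$ or in $Q_a\times\{N_a\}\times K_a^0$. A concept of $P^0$ with $a$ in state $y$ either lies in the latter class or, for some $\tau\ni a$, lies in $Q_a\times\lambda_{\tau a}$, in $\Gamma^0_\tau\times\{U_\tau\}$ or in a bridge of $\tau$. In these three cases it contains $U_{\tau a}$. So it always misses at most two points of $Z_a$, and the pattern $\{y_a\}$ does not occur.

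\begin{proof}[Proof of Proposition~\ref{prop:first}]
For (a), apply (R1) to \eqref{eq:crit3} with $S=\bar a$. It shows that $\rho(\bar a)$ misses at most two points of $Z_a$. So for each site $a$, at most two blocks $\tau\ni a$ have $Z_{\tau a}\not\subseteq\rho(\bar a)$. There are $2.1$ times as many blocks as sites. Hence some block $\tau$ has $Z_{\tau a}\subseteq\rho(\bar a)$ for all $a\in\tau$. By (R1) for \eqref{eq:crit2} with $S=\bar a$, we get $k_b\in\rho(\bar a)$ for all adjacent $a,b\in\tau$. Lemma~\ref{lem:petersen} now gives the required edge.

For (b), let $e=ab$ lie in the block $\tau$. Let $\psi_e$ be the chain $\pi_{\tau a}$ followed by $y_a$ and then $y_b$. Then $2^{\{k_a,k_b\}}\times\psi_e$ is contained in $(A_{\tau a}\times\pi_{\tau a})\cup(Q_a\times Q_b\times\{U_\tau\})\subseteq P^0$.
\end{proof}

\subsection{The second round}

We now glue copies of $P^\eps$ so that each pair $\{k_a,k_b\}$, for $ab$ an edge, is shared by many copies. The pattern of sharing must avoid certain short cycles, and we take it from a finite group.

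\begin{claim}\label{claim:group}
Let $\G$ be a finite triangle-free graph and $q$ an odd prime. There is a finite group $H$ with a subgroup $H_e$ of order $q$ for each edge $e$, such that the subgroups $H_a=\langle H_e:e\ni a\rangle$ satisfy:
\begin{itemize}
\item[(i)] $H_a\cap H_b=\{1\}$ for distinct non-adjacent vertices $a,b$.
\item[(ii)] Let $e,e'$ be edges and let $v,v'$ be vertices not on $e$. If $1\ne t\in H_e$ and $t=h\,t'h'$ with $h\in H_v$, $t'\in H_{e'}$ and $h'\in H_{v'}$, then $e'=e$ and $h=1$.
\end{itemize}
\end{claim}
The proof is given in Appendix~\ref{app:group}.

\begin{proposition}\label{prop:second}
There is a nested pair $(C^0,C^1)$ such that no map respects all its critical labels.
\end{proposition}
\begin{proof}
Take $\G$ and $P^\eps$ as constructed for Proposition~\ref{prop:first}. Let $m$ be the number of edges of $\G$, choose a prime $q>2m$, and take $H$ from Claim~\ref{claim:group}.

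\emph{The copies.} For $g\in H$, let $P_g$ be a copy of $P^\eps$ with domain $X_g$. The copies of $k_a$ in $X_g$ and $X_{g'}$ are identified when $gH_a=g'H_a$, and no other points are identified. By (i), and since $\G$ has no triangles, two distinct domains intersect inside the copy of some $\{k_a,k_b\}$ with $ab$ an edge. By Proposition~\ref{prop:first}(b), $2^{\{k_a,k_b\}}\subseteq P^0$. So $\bigcup_gP_g$ is extremal by Lemma~\ref{lem:overlay}, and its restriction to $X_g$ is $P_g$.

\emph{Lines.} A \emph{line} $\ell$ consists of an edge $e=ab$ together with a left coset of $H_e$. We write $g\in\ell$ for the members of the coset. The $q$ copies on $\ell$ share one copy $R_\ell$ of $\{k_a,k_b\}$. Fix $\ell$, and for $g\in\ell$ let $\psi_g$ be the copy of $\psi_e$ in $X_g$, with domain $Y_g$. If $X_u$ meets $Y_g$, then $g^{-1}u\in H_v$ for some vertex $v$ not on $e$. This is because either $u=g$, or the two copies share a point $k_v$ of $Y_g$.

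Suppose that $g\ne g'$ lie on $\ell$, that $u,u'$ lie on a line $\ell'$ with edge $e'$, and that $X_u$ meets $Y_g$ and $X_{u'}$ meets $Y_{g'}$. Then (ii) applies to
\[
g^{-1}g'=(g^{-1}u)(u^{-1}u')(u'^{-1}g')
\]
and gives $e'=e$ and $u=g$. Thus $\ell'=\ell$. In other words,
\begin{equation}\label{eq:lines}
\text{for $\ell'\ne\ell$, the set $\textstyle\bigcup_{u\in\ell'}X_u$ meets at most one of the sets $Y_g$, $g\in\ell$.}
\end{equation}
Every $u\in H$ lies on a line other than $\ell$, so no single $X_u$ meets two of the $Y_g$. In particular these sets are disjoint.

\emph{Bridges.} Let $F^1_\ell=2^{R_\ell}$ and $F^0_\ell=2^{R_\ell}\setminus\{R_\ell\}$, and define
\[
B_\ell=\big(2^{R_\ell}\times\Ball_2[\psi_g:g\in\ell]\big)\cup\big(F_\ell^\eps\times\Ball_3[\psi_g:g\in\ell]\big),
\qquad C^\eps=\bigcup_gP_g\cup\bigcup_\ell B_\ell .
\]
Here $\Ball_r[\psi_g:g\in\ell]$ consists of the unions of members of at most $r$ of the chains. By Lemma~\ref{lem:extension}, $B_\ell$ is extremal of VC dimension at most $4+\eps$. Add the classes $B_\ell$ one at a time, using Lemma~\ref{lem:bridge} with $p=\emptyset$ and the sets $Y_g$. By \eqref{eq:lines}, no earlier concept is active on two of these sets. The class $B_\ell$ is closed under resetting, and each of its concepts that is active on at most one set lies in some $2^{R_\ell}\times\psi_g\subseteq P_g$. So $(C^0,C^1)$ is a nested pair.

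\emph{Critical labels.} Resetting a concept of $B_\ell$ on all the $Y_g$ that $X_u$ does not meet preserves its trace on $X_u$ and gives a concept of $\bigcup_gP_g$. Hence $C^\eps|X_u=P_u$, and the critical labels of every copy remain critical.

Next, take three distinct copies on $\ell$, and from each of them its copy of $y_a$ or of $y_b$. Let $D$ consist of these three points and $R_\ell$. For $\eps=1$, the class $B_\ell$ shatters $D$. For $\eps=0$, it realizes exactly the patterns other than $D$ itself. No concept outside $B_\ell$ contains $D$, by \eqref{eq:lines}. So $(D,D)$ is critical.

\emph{Counting.} Suppose that $\rho$ respects all critical labels. Say that a line $\ell$ with edge $ab$ \emph{marks} $g\in\ell$ if $\rho(R_\ell)$ contains the copy of $y_a$ or of $y_b$ in $X_g$. By (R1) for the labels $(D,D)$ with $S=R_\ell$, each line marks at most two copies. There are $m|H|/q<|H|/2$ lines, so some copy is unmarked. But Proposition~\ref{prop:first}(a), applied inside each $X_g$, says that every copy is marked. This is a contradiction.
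\end{proof}

\subsection{All dimensions from four on}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(C^0,C^1)$ from Proposition~\ref{prop:second} and a set $W$ of $d-4$ new points. Define
\[
C=(C^0\times2^W)\cup\big(C^1\times(2^W\setminus\{W\})\big).
\]
For $d=4$ this is $C^0$. For $d>4$ it is extremal of VC dimension at most $d$ by Lemma~\ref{lem:extension}. If $(D,w)$ is a critical label of the pair, then $(D\cup W,w\cup W)$ is a forbidden label of $C$ on $d+1$ points. In particular, $\VCdim(C)=d$.

Suppose that $\rho$ is the reconstruction map of an unlabeled scheme of size $d$ for $C$. By Lemma~\ref{lem:respect}, it respects all the labels $(D\cup W,w\cup W)$. Then the map $S\mapsto\rho(S\cup W)\setminus W$ respects all critical labels $(D,w)$. This contradicts Proposition~\ref{prop:second}.
\end{proof}

\section{Discussion}

Every extremal class of VC dimension $d$ can be compressed to $d$ labeled points~\cite{MW}. The labels can always be dropped when $d\le3$~\cite{Guan}, and we have shown that for each $d\ge4$ they sometimes cannot. Consequently, no sufficient condition for unlabeled schemes of size $d$, such as the one proposed in~\cite{RR}, can hold for all extremal classes.

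Our lower bound is $d+1$. The proof relies on forbidden labels leaving the scheme no spare sets, and it says nothing about larger schemes. It remains open whether extremal classes have unlabeled schemes of size $O(d)$, or even $d+1$. Our classes are also very large, and it would be interesting to find a small example of VC dimension $4$.

\begin{thebibliography}{99}
\bibitem{BCDK} H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. \emph{European J. Combin.} 27 (2006), 669--689.
\bibitem{BR} B. Bollob\'as and A. J. Radcliffe. Defect Sauer results. \emph{J. Combin. Theory Ser. A} 72 (1995), 189--208.
\bibitem{Cai} Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
\bibitem{CCMW} J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. \emph{J. Comput. System Sci.} 127 (2022), 1--28.
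\bibitem{CKPample} V. Chepoi, K. Knauer and M. Philibert. Ample completions of oriented matroids and complexes of uniform oriented matroids. \emph{SIAM J. Discrete Math.} 36 (2022), 509--535.
\bibitem{CKP} V. Chepoi, K. Knauer and M. Philibert. Labeled sample compression schemes for complexes of oriented matroids. \emph{J. Comput. System Sci.} 144 (2024), 103543.
\bibitem{DGKM} A. M. Duval, B. Goeckner, C. J. Klivans and J. L. Martin. A non-partitionable Cohen--Macaulay simplicial complex. \emph{Adv. Math.} 299 (2016), 381--395.
\bibitem{FW} S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21 (1995), 269--304.
\bibitem{FLSUW} Z. F\"uredi, F. Lazebnik, \'A. Seress, V. A. Ustimenko and A. J. Woldar. Graphs of prescribed girth and bi-degree. \emph{J. Combin. Theory Ser. B} 64 (1995), 228--239.
\bibitem{Guan} K. Guan. Ample classes of VC dimension 3 have unlabeled sample compression schemes of size 3. arXiv:2612.41877.
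\bibitem{KW} D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. \emph{J. Mach. Learn. Res.} 8 (2007), 2047--2081.
\bibitem{LW} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{Marc} T. Marc. Unlabeled sample compression schemes for oriented matroids. \emph{Discrete Math.} 347 (2024), 114006.
\bibitem{MW} S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. \emph{ALT 2016}, 34--49. arXiv:1506.00165.
\bibitem{MY} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM} 63 (2016).
\bibitem{NR} J. Ne\v{s}et\v{r}il and V. R\"odl. Simple proof of the existence of restricted Ramsey graphs by means of a partite construction. \emph{Combinatorica} 1 (1981), 199--202.
\bibitem{PT} D. P\'alv\"olgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. \emph{Discrete Appl. Math.} 276 (2020), 102--107.
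\bibitem{RR} J. H. Rubinstein and B. I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. \emph{NeurIPS 2022}. arXiv:2210.05455.
\bibitem{Serre} J.-P. Serre. \emph{Trees}. Springer, 1980.
\bibitem{SW} T. Szab\'o and E. Welzl. Unique sink orientations of cubes. \emph{FOCS 2001}, 547--555.
\end{thebibliography}

\appendix

\section{Proof of Claim~\ref{claim:group}}\label{app:group}

We use two standard facts about the free product of two finite groups amalgamated over a common subgroup~\cite[I.1.2 and II.2.6]{Serre}. First, a non-empty product whose terms lie alternately in the two factors, and outside the common subgroup, is not the identity. Second, the group is virtually free and hence residually finite. So any finitely many nontrivial elements stay nontrivial in some finite quotient.

\paragraph{An infinite group.}
Let $\tilde H$ have one generator $t_e$ for each edge. For each vertex $a$, impose the relations $x^q=1$ and $[[x,x'],x'']=1$ for all words $x,x',x''$ in the generators $t_e$ with $e\ni a$. Put $H_e=\langle t_e\rangle$. It has order $q$, as the abelianization shows. Each $H_a$ is finitely generated and nilpotent of exponent $q$, and hence finite.

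Sending any set of generators to $1$ maps relations to relations. This gives retractions $r_a:\tilde H\to H_a$ and $r_e:\tilde H\to H_e$ that kill all other generators.

\paragraph{Commutators.}
Let $v$ be a vertex not on the edge $e$. We show that there is a homomorphism $\varphi_{v,e}$ from $\tilde H$ to a finite group such that
\begin{equation}\label{eq:comm}
\varphi_{v,e}([h,t])\ne1\qquad\text{for all } 1\ne h\in H_v \text{ and } 1\ne t\in H_e .
\end{equation}
Since $\G$ is triangle-free, at most one edge $f$ joins $v$ to an end of $e$. Let $A=H_v*_{H_f}\langle t_f,t_e\rangle$ if there is such an edge, and let $A=H_v*H_e$ otherwise. Both factors are finite, of exponent $q$ and of nilpotency class at most $2$.

Map $t_e$ and the generators of $H_v$ to themselves in $A$, and all other generators to $1$. At each vertex the surviving generators lie in a single factor, so this defines a homomorphism $\tilde H\to A$.

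The image of $[h,t]$ is nontrivial by the first fact, unless $f$ exists and $h\in H_f$. In that case $[h,t]$ lies in the second factor. To see that it is nontrivial there, map $t_f,t_e$ to the two standard generators of the Heisenberg group modulo $q$, and all other generators of $\tilde H$ to $1$. That group has class $2$ and, as $q$ is odd, exponent $q$. Nontrivial powers of its two generators do not commute. So the image of $[h,t]$ in $A$ is nontrivial in all cases, and the second fact gives \eqref{eq:comm}.

\paragraph{The finite group.}
Let $H$ be the quotient of $\tilde H$ by the intersection of the kernels of all the maps $r_a$, $r_e$ and $\varphi_{v,e}$. Then $H$ is finite, the groups $H_a$ and $H_e$ embed in it, and all these maps are defined on it.

For (i), let $x\in H_a\cap H_b$. Since $r_a$ fixes $H_a$ and kills $H_b$, we get $x=r_a(x)=1$.

For (ii), apply $r_e$ to $t=ht'h'$. This gives $t=r_e(t')$, so $e'=e$ and $t'=t$. Applying $r_v$ and $r_{v'}$ gives
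\[
h=r_v(h')^{-1}\qquad\text{and}\qquad h'=r_{v'}(h)^{-1}.
\]
By the first equation, $h$ is a word in the generators whose edges contain both $v$ and $v'$. So $r_{v'}(h)=h$, and the second equation gives $h'=h^{-1}$. Thus $h$ commutes with $t$, and \eqref{eq:comm} forces $h=1$. \qed

\end{document}
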